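# How Many Agents Replace Ground Truth? A Sharp Threshold for Optimal Information Combining

Claude

*Autonomous unpublished manuscript*

## Abstract

Sensor networks, forecast ensembles and annotation platforms merge reports whose errors have unknown distributions, usually without ever seeing the true value. The best combiner is nonlinear and can be far more accurate than every weighted average. This paper determines when it can be learned from the agents' disagreements alone.

Each of $K$ independent agents observes an arbitrary signal in $\mathbb R^d$. It adds a stochastic bias of scale $\tau$, with its own unknown law, and Gaussian noise of scale $\sigma$. The answer is governed by the resolution ratio $\rho=K4^{K/d}\sigma^2/\tau^2$. For finite-variance biases, no finite number of agents suffices: the minimax regret has a positive floor even with unlimited data. For large $\rho$ the floor is $\tau^2e^{-\Theta(K\rho)}$, which is doubly exponentially small in $K$. As $\sigma\to0$ with $K$ fixed, it rises to the entire risk of plain averaging. For sub-Gaussian biases, the regret after $T$ rounds is $T^{-\Theta(\min\{1,\rho\})}$. When $\tau/\sigma$ is large, its exponent jumps from $0$ to exactly $1/2$ in a bounded window around $K=d\log_2(\tau/\sigma)-\frac d2\log_2\log_2(\tau/\sigma)$. The floor bounds extend to covariate-dependent biases after adding the energy of the part common to all agents.

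## 1. Introduction

A system that turns several imperfect reports into one estimate rarely finds out what the true value was. Whatever it learns about its agents' errors must come from the way they disagree.

Alamouti and Arjomandi [1] asked when such a system can learn enough to perform nearly optimally, and when the attempt is futile. In their model, agent $i$ reports

$$Y_{i,t}=\theta_t+f_i(X_{i,t})+\nu_{i,t}+\varepsilon_{i,t},\qquad i=1,\dots,K. \tag{1}$$

Here $\theta_t\in\mathbb R^d$ is the signal, $f_i$ is an unknown function of observed covariates, $\nu_{i,t}$ is a centred stochastic bias of finite variance, and $\varepsilon_{i,t}$ is Gaussian noise. Their benchmark removes $f_i$ and applies inverse-variance weights. Their criterion is the learnability ratio, the share of the bias variance due to $f_i$.

That benchmark can be far from optimal. Let $d=1$, $f_i=0$ and $\nu_i=\pm\tau$ with equal probabilities. The learnability ratio is zero, and every weighted average has mean squared error at least $\tau^2/K$. Yet the error of the midrange tends to $2^{1-K}\tau^2$ as the Gaussian noise vanishes. The fundamental question is therefore: **when can the best combiner of any form be learned without ground truth?**

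The answer turns out to be arithmetic. Disagreements reveal Fourier coefficients only at frequencies whose $K$ components sum to zero. The missing information at such a frequency can be recovered if a signed sum of some of its components nearly vanishes, because the remaining agents then serve as a reference. With $2^K$ subset sums, a near collision exists unless the frequency is exponentially large. Frequencies built from powers of two show that this range cannot be extended.

Let $\Delta$ be the limiting minimax regret for finite-variance biases. Let $\underline\alpha$ and $\overline\alpha$ be the lower and upper decay exponents of the minimax regret for sub-Gaussian biases. The paper makes three contributions, with constants $c,C$ depending only on $d$.

First, it bounds the error floor on both sides:

$$\tau^2e^{-CK(\rho+1)}\le\Delta\le\tau^2e^{-cK(\rho-C)},\qquad \lim_{\sigma\to0}\Delta=\frac{d\tau^2}{K}. \tag{2}$$

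Second, it shows that the same ratio governs the rate:

$$\frac{\rho}{2(\rho+C)}\le\underline\alpha\le\overline\alpha\le\min\Big\{1,\ C\rho,\ \frac12+CK^9\frac\sigma\tau\Big\}. \tag{3}$$

This gives a sharp threshold in the number of agents.

Third, it gives one algorithm that attains both guarantees. The algorithm also learns nonparametric functions $f_i$ up to their common part, whose cost is unavoidable.

Section 3 proves the impossibility statements, and Section 4 proves the guarantees.

## 2. Related Work

### 2.1 Multi-Source Information Fusion

Estimating variances from disagreements goes back to Grubbs [2]. Kuruzov et al. [3] recently used disagreements to learn optimal linear weights in federated learning, with a matching lower bound. Like [1], these works concern weighted averages.

When the error laws are known, the optimal combiner is Pitman's estimator [4]. For unknown laws and exchangeable replicates, Ignatiadis et al. [5] regress one replicate on the others and match the oracle that sees $K-1$ of them. Self-supervised denoising likewise handles unknown noise by restricting the admissible rules [6]. Our oracle is unrestricted and uses all $K$ agents, each with a different law.

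### 2.2 Bias Correction and Calibration

Blind calibration usually relies on structure in the signal [7] or on an anchor sensor [8]. It is well known that a distortion shared by all sources cannot otherwise be separated from the signal [3, 8]. We describe that distortion using the common part of Gács and Körner [9]. The floor in (2) is a separate obstruction, present even when the errors are independent and centred.

### 2.3 Theoretical Foundations

Kotlarski's lemma [10] identifies independent error laws from their differences when the characteristic functions do not vanish. Evdokimov and White [11] relax this condition, in particular for light tails. Rates for recovering the latent laws appear in [12, 13]. Our target is the optimal decision rule, which can be much easier to learn than the laws, as in empirical Bayes with known noise [14]. We know of no earlier result giving the dependence on $K$ in (2) or (3).

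Several ingredients are borrowed. Identity (7) is a form of Kotlarski's identity. The subset-sum count is the second-moment argument of Erdős and Moser [15]. Compactly supported characteristic functions are a classical source of non-uniqueness [16], and periodically modulated Gaussians are familiar hard instances [17]. Lemma 1 combines the standard flat-prior argument with Le Cam's two-point method [18].

## 3. Theoretical Framework

Throughout, $K\ge4$ and $0<\sigma\le\tau$. The positive constants $c,C$ depend only on $d$ and may change between lines. In proofs, $\lesssim$, $O(\cdot)$ and $o(\cdot)$ may also depend on $K,\sigma,\tau$ and other fixed parameters, but are uniform over the unknown laws. We write $\hat F(\omega)=\int e^{\mathrm i\omega\cdot x}F(x)\,dx$, and $\mathbf u_1,\dots,\mathbf u_d$ for the coordinate vectors.

### 3.1 Bias Decomposition and Resolution

Put $e_i=\nu_i+\varepsilon_i$. The pairs $(X_t,e_t)$ are i.i.d. over time, $e_t$ is independent of $X_t$, and the sequence $\theta_t$ is arbitrary.

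**Definition 1 (Error Classes).** A *system* $P$ is a law of $e=(e_1,\dots,e_K)$ in which all $\nu_i,\varepsilon_i$ are independent, $\mathbb E\nu_i=0$ and $\varepsilon_i\sim\mathcal N(0,\sigma^2I_d)$. The class $\mathcal P_2$ requires $\operatorname{Cov}\nu_i\preceq\tau^2I_d$. Its subclass $\mathcal P_{\rm sg}$ requires $\mathbb Ee^{u\cdot\nu_i}\le e^{\tau^2|u|^2/2}$ for all $u$.

Unequal noise levels $\sigma_i\ge\sigma$ are covered by moving the excess into $\nu_i$. In either class, $\operatorname{Cov}e_i\preceq2\tau^2I_d$.

**Definition 2 (Resolution Ratio).** The resolution ratio is $\rho=K4^{K/d}\sigma^2/\tau^2$.

**Definition 3 (Common and Private Bias).** Fix the law of $X$. Let $\mathcal C$ be the closed space of square-integrable random vectors that, for every $i$, almost surely equal a function of $X_i$. Projecting $K^{-1}\sum_i f_i$ onto $\mathcal C$ gives a unique decomposition

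$$f_i=f_0+g_i,\qquad f_0\in\mathcal C,\qquad \sum_i g_i\perp\mathcal C.$$

Fix $b\ge0$ and an $L^2$-compact set $\mathcal G\ni0$ of such tuples $g$. The class $\mathcal F$ consists of all $f$ with $g\in\mathcal G$ and $\mathbb E|f_0|^2\le b^2$.

### 3.2 Oracle Formulation

For $y\in(\mathbb R^d)^K$, let $\bar y$ be the average and $\Pi y=(y_i-\bar y)_i$. Thus $\Pi$ projects onto $H=\{y:\sum_i y_i=0\}$, which has dimension $n=d(K-1)$. The *disagreement* $Z=\Pi e$ has a density $p_P$ on $H$. Put

$$a_P(z)=\mathbb E_P[\bar e\mid Z=z],\qquad q_P=a_Pp_P.$$

Let $\gamma$ be the density of $\Pi\varepsilon$. Since $\bar\varepsilon$ is centred and independent of $(\nu,\Pi\varepsilon)$,

$$p_P=\mathbb P(\Pi\nu\in\cdot)*\gamma,\qquad q_P=\mathbb E[\bar\nu;\,\Pi\nu\in\cdot]*\gamma. \tag{4}$$

An oracle that knows $f$ and $P$ subtracts $f$ and applies Pitman's rule $\bar y-a_P(\Pi y)$. Its risk is $R^*(P)=\mathbb E_P|\bar e-a_P(Z)|^2$. Lemma 1 with $P=Q$ shows that this risk is minimax.

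**Definition 4 (Regret).** For $f=0$, let

$$r_T(\mathcal P)=\inf_{\hat\theta}\ \sup_{P\in\mathcal P,\ \theta_1,\dots,\theta_{T+1}}\Big\{\mathbb E|\hat\theta-\theta_{T+1}|^2-R^*(P)\Big\},$$

where $\hat\theta$ sees rounds $1,\dots,T+1$. Define $r_T(\mathcal P,\mathcal F)$ by also taking the supremum over $f\in\mathcal F$. The *floor* is the monotone limit $\Delta=\lim_T r_T(\mathcal P_2)$. The *exponents* $\underline\alpha,\overline\alpha$ are the lower and upper limits of $-\log r_T(\mathcal P_{\rm sg})/\log T$.

We will use the identity

$$q_P-q_Q=(p_P\wedge p_Q)(a_P-a_Q)+a_P(p_P-p_Q)_+-a_Q(p_Q-p_P)_+. \tag{5}$$

Call $k=2$ *admissible* for $\mathcal P_2$, and every integer $k\ge2$ admissible for $\mathcal P_{\rm sg}$. By Hölder's inequality, the last two terms of (5) have $L^1$ norm $\lesssim\|p_P-p_Q\|_1^{1-1/k}$ for admissible $k$.

### 3.3 Performance Bounds

**Lemma 1 (Two Systems).** For $P,Q\in\mathcal P$, put $J=\int(p_P\wedge p_Q)|a_P-a_Q|^2$. Then

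$$r_T(\mathcal P)\ge\frac J4\int p_P^{\otimes T}\wedge p_Q^{\otimes T}.$$

In particular, $r_T\ge J/4$ if $p_P=p_Q$. Also, $r_T\gtrsim J$ for large $T$ if $\mathsf H^2:=\int(\sqrt{p_P}-\sqrt{p_Q})^2\lesssim1/T$.

*Proof.* Choose $P$ or $Q$ by a fair coin, and draw the $\theta_t$ independently and uniformly from $[-N,N]^d$. The data are the pairs $(Z_t,\bar Y_t)$. Count the loss only when $|\bar e_t|_\infty\le\sqrt N$ and $|\bar Y_t|_\infty\le N-\sqrt N$ for all $t$. On this event, the conditional density of $(\bar Y_t)$ given the coin and the errors is constant. The Bayes risk is therefore at least

$$(1-N^{-1/2})^{d(T+1)}\inf_F\mathbb E\Big[|F(Z_1,\dots,Z_{T+1})-\bar e_{T+1}|^2;\ \max_t|\bar e_t|_\infty\le\sqrt N\Big].$$

As $N\to\infty$, dominated convergence gives the mean conditional variance of $\bar e_{T+1}$ given $Z_1,\dots,Z_{T+1}$. With $U=p_P^{\otimes(T+1)}$ and $V=p_Q^{\otimes(T+1)}$, this equals

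$$\frac{R^*(P)+R^*(Q)}2+\frac12\int\frac{UV}{U+V}\,|a_P-a_Q|^2(z_{T+1}).$$

Now use $UV/(U+V)\ge\frac12(p_P^{\otimes T}\wedge p_Q^{\otimes T})(p_P\wedge p_Q)$. The last assertion follows from Le Cam's inequality $\int p_P^{\otimes T}\wedge p_Q^{\otimes T}\ge\frac12(1-\mathsf H^2/2)^{2T}$. ∎

**Theorem 1 (Error Floor).**

(a) $\Delta\ge\tau^2e^{-CK(\rho+1)}$.

(b) For fixed $K,d,\tau$, we have $\Delta\to d\tau^2/K$ as $\sigma\to0$.

(c) $r_T(\mathcal P_2,\mathcal F)\ge b^2+\Delta$ for every $T$.

*Proof.* Rescale so that $\tau=1$.

**Step 1: Frequencies that cancel only all together.** For $\Omega>0$, let $w_1,\dots,w_{K-1}$ be the first terms of

$$\Omega\mathbf u_1,\dots,\Omega\mathbf u_d,\quad2\Omega\mathbf u_1,\dots,2\Omega\mathbf u_d,\quad4\Omega\mathbf u_1,\dots$$

and let $w_K=-\sum_{i<K}w_i$. Then $w\in H$, and

$$|w|^2\le C\Omega^24^{K/d},\qquad\Big|\sum_i\xi_iw_i\Big|_\infty\ge\Omega\quad\text{for nonconstant }\xi\in\{-1,0,1\}^K. \tag{6}$$

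Indeed, the sum is $\sum_{i<K}(\xi_i-\xi_K)w_i\in\Omega\mathbb Z^d$. If $\xi_K=0$, some coordinate is $\Omega$ times a nonempty signed sum of distinct powers of two. If $\xi_K=\pm1$, the coefficients have one sign and are not all zero. In both cases the sum is nonzero.

**Step 2: Two systems with identical disagreements.** Let $S(x)=(\sin x/x)^4$. The even function $S(x)+S(x-\pi/2)+S(x+\pi/2)$ is band-limited and comparable to $(1+|x|)^{-4}$. A product of rescaled copies gives an even density $h$ on $\mathbb R^d$ with three properties:

- its covariance is at most $I_d$;
- $\hat h$ is supported in $[-C_0,C_0]^d$;
- $c_0h(x\pm\mathbf u_1)\le h(x)$ for a constant $c_0\in(0,1)$.

Take $\Omega=2KC_0$. In the system $P_\pm$, give $\nu_i$ the nonnegative density

$$h(x)+c_0h(x\mp\mathbf u_1)\cos(w_i\cdot x).$$

Its Fourier transform is

$$\hat h(v)+\frac{c_0}2\sum_{\xi=\pm1}\hat h(v-\xi w_i)\,e^{\pm\mathrm i\mathbf u_1\cdot(v-\xi w_i)}.$$

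This equals $\hat h$ near zero. The mass, mean and covariance are thus those of $h$, and $P_\pm\in\mathcal P_2$.

Expand the product of these transforms at $\omega\in H$. The term indexed by $\xi\in\{-1,0,1\}^K$ vanishes unless $|\omega_i-\xi_iw_i|_\infty\le C_0$ for all $i$. Summing over $i$ and using (6) forces $\xi$ to be constant. For constant $\xi$ the phases multiply to one, because $\sum_i(\omega_i-\xi_iw_i)=0$. Hence $p_+=p_-$.

**Step 3: Their oracles differ.** Differentiate the product at $w$ and use $\nabla\hat h(0)=0$. By (4),

$$\hat q_\pm(w)=\pm\mathbf u_1(c_0/2)^Ke^{-\sigma^2|w|^2/2}.$$

We have $J\ge|\hat q_+(w)-\hat q_-(w)|^2$ and $\sigma^2|w|^2\le CK\rho$. Lemma 1 proves (a).

**Step 4: An ideal model for (b).** Averaging gives $\Delta\le d(1+\sigma^2)/K$. For the lower bound it suffices to treat $d=1$, since $J$ adds over independent coordinates when $p_+=p_-$.

Fix a small $\vartheta>0$. Let $G$ be the standard normal density, and let $F(\phi)=\sum_{|j|\le m}F_je^{\mathrm ij\phi}\ge0$ be the Fejér kernel, with $F_0=1$. Consider independent pairs $(x_i,\phi_i)$ on the line times the circle, with density $G(x)F(\phi\pm\lambda x)/2\pi$. Put

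$$V=\Big\langle\sum_i\phi_i\Big\rangle\Big/(K\lambda),$$

where $\langle\cdot\rangle$ reduces modulo $2\pi$ into $(-\pi,\pi]$. As $m\to\infty$, the angle $\sum_i\phi_i\pm K\lambda\bar x$ tends to zero in probability. Therefore

$$\limsup_{m\to\infty}\mathbb E|\bar x\pm V|^2\le4\,\mathbb E\big[\bar x^2;\ |\bar x|\ge\pi/(K\lambda)\big].$$

Fix $\lambda$ small and then $m$ large so that $\mathbb E|\bar x\pm V|^2<\vartheta$.

**Step 5: Realizing the ideal model.** Let $\chi$ be a smooth, even, compactly supported function equal to one near zero. Define $\hat h_j^\pm(v)=\chi(v/L)e^{-(v\pm j\lambda)^2/2}$. As $L\to\infty$, $h_j^\pm$ tends to $G(x)e^{\pm\mathrm ij\lambda x}$ in Schwartz space. Given $\eta>0$, choose $L$ so that $\sum_jF_jh_j^\pm(x)e^{\mathrm ij\phi}$, which is real, lies within $\eta h(x)$ of $G(x)F(\phi\pm\lambda x)$. Then

$$U^\pm(x,\phi)=\frac{\eta h(x)+\sum_jF_jh_j^\pm(x)e^{\mathrm ij\phi}}{1+\eta}\ge0.$$

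Now take $w_i=\Omega(2m+1)^i$ for $i<K$ and $w_K=-\sum_{i<K}w_i$. Give $\nu_i$ the density $U^\pm(x,w_ix)$. For large $\Omega$, its transform near zero is $(\eta\hat h+\hat G)/(1+\eta)$, so both systems lie in $\mathcal P_2$.

If $|j_i|\le m$, then $\sum_ij_iw_i$ is a multiple of $\Omega$ that vanishes only for constant $(j_i)$. As in Step 2, only constant indices $j$ contribute on $H$ when $\Omega$ is large. Their dependence on the sign is through $\prod_ie^{-(v_i\pm j\lambda)^2/2}$, where $v_i=\omega_i+jw_i$. Since $\sum_iv_i=0$, the sign cancels. Thus $p_+=p_-$ for every $\sigma$.

As $\Omega\to\infty$, the Riemann–Lebesgue lemma shows that $(\nu_i,\,w_i\nu_i\bmod2\pi)$ converges weakly to the density $U^\pm/2\pi$. The variables $\nu_i^2$ are uniformly integrable, because the densities of $\nu_i$ are bounded by a fixed multiple of $h$.

Let $V(Z)=\langle w\cdot Z\rangle/(K\lambda)$, and note that $w\cdot Z=\sum_iw_ie_i$. Choosing $\eta$ small and then $\Omega$ large, we obtain for all sufficiently small $\sigma$

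$$\mathbb E_\pm|\bar e\pm V(Z)|^2<2\vartheta,\qquad\mathbb E_\pm\bar e^2\ge1/K-\vartheta.$$

By Jensen's inequality, $\|a_\pm\pm V\|_{L^2(p_+)}\le\sqrt{2\vartheta}$. Hence

$$\sqrt\Delta\ge\sqrt J/2\ge\sqrt{1/K-\vartheta}-2\sqrt{2\vartheta}.$$

This proves (b). In both systems the oracle risk is below $2\vartheta$.

**Step 6: Common bias.** The signal $\theta_t\mp b\mathbf u_1$ with $f_i\equiv\pm b\mathbf u_1$ produces the same data as the signal $\theta_t$ with $f=0$. Averaging the squared loss over the two signs adds exactly $b^2$. This proves (c). ∎

Light tails restore identifiability [11]. The next theorem shows that the obstruction survives as a slow rate.

**Theorem 2 (Sample Requirements).** $\overline\alpha\le\min\{1,\ C\rho,\ \frac12+CK^9\sigma/\tau\}$.

*Proof.*

**Step 1: The bound $1$.** Let $\nu_i=0$ for $i>1$. Let $\nu_1$ be Gaussian with covariance $\tau^2I_d$ or $\tau^2(1-T^{-1/2})I_d$. Then $\mathsf H^2\lesssim1/T$. The inverse-variance weights differ by order $T^{-1/2}$, so $J\gtrsim1/T$. Apply Lemma 1.

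**Step 2: The bound $C\rho$.** Rescale so that $\tau^2=2$. Take $w$ from (6) with $\Omega^2=8K\log T$. With $G$ the standard normal density on $\mathbb R^d$, give $\nu_i$ the density proportional to

$$G(x)\big[1+\cos\big((w_i\pm\mathbf u_1/K)\cdot x\big)\big].$$

The normalizer is at least one and equals $1+O(T^{-2})$. The density is even and at most $2G$, so

$$\mathbb Ee^{u\cdot\nu_i}=1+\mathbb E[\cosh(u\cdot\nu_i)-1]\le2e^{|u|^2/2}-1\le e^{|u|^2}.$$

Both systems therefore lie in $\mathcal P_{\rm sg}$.

Under $G^{\otimes K}$, the mean $\bar x\sim\mathcal N(0,I_d/K)$ is independent of $z=\Pi x$, whose density we call $G_H$. Expand the product of the brackets into exponentials indexed by $\xi\in\{-1,0,1\}^K$. By (6), a nonconstant $\xi$ has frequency at least $\Omega-1$ in $\bar x$. Its integral over $\bar x$, with or without a factor $\bar x$, is $O(T^{-2})$ uniformly in $z$.

The constant indices contribute $1+2^{1-K}\cos(w\cdot z\pm\mathbf u_1\cdot\bar x)$. With $A=2^{1-K}e^{-1/(2K)}$, (4) gives

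$$p_\pm=\big\{G_H\,[1+A\cos(w\cdot z)+O(T^{-2})]\big\}*\gamma,$$

$$q_\pm=\big\{G_H\,[\mp(A/K)\mathbf u_1\sin(w\cdot z)+O(T^{-2})]\big\}*\gamma.$$

Thus $\mathsf H^2\le\|p_+-p_-\|_1\lesssim T^{-2}$. For a constant $C_1$ depending only on $d$,

$$\|q_+-q_-\|_1\ge|\hat q_+(w)-\hat q_-(w)|\gtrsim e^{-\sigma^2|w|^2/2}\ge T^{-C_1\rho/2}.$$

If $C_1\rho\le1$, then (5) and Cauchy–Schwarz give $J\gtrsim T^{-C_1\rho}$, and Lemma 1 gives $\overline\alpha\le C_1\rho$. Otherwise Step 1 gives the same bound.

**Step 3: Supports that exclude one disagreement pattern.** For the last bound, we move a rare atom so that the move changes the oracle at one rare pattern and is masked elsewhere. Put

$$N=\lfloor c\tau/\sigma\rfloor,\qquad N'=\lceil9K^4\log(3N)\rceil,\qquad\eta=3KN'^2/N^2\le CK^9/N.$$

By Step 1 we may assume $N\ge CK^9$, so that $\eta\le1$ and $N'\le N$. A *pattern* is a class in $\mathbb Z^K/\mathbb Z\mathbf 1$. Let $x^*=(1,0,\dots,0)$.

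Colour the integers by a map $\operatorname{col}:\mathbb Z\to\{1,\dots,K\}$ with $\operatorname{col}(0)=\operatorname{col}(\pm2)=1$ and $\operatorname{col}(\pm1)=2$. Define

$$\mathcal A_i=\{x_i^*+r:\operatorname{col}(r)\ne i\},\qquad\mathcal A=\prod_i\mathcal A_i.$$

Then $0\in\mathcal A$, and no translate $x^*+r\mathbf1$ lies in $\mathcal A$. We claim that, for some colouring, every $x\in\{-N,\dots,N\}^K$ outside the pattern of $x^*$ satisfies $x+r\mathbf1\in\mathcal A$ for some $1\le r\le N'$.

Colour the remaining integers independently and uniformly. Put $y=x-x^*$, which is nonconstant. A shift $r$ succeeds if $\operatorname{col}(y_i+r)\ne i$ for all $i$. Discard the at most $5K$ shifts that involve a prescribed colour. Each remaining shift succeeds with probability $\prod_v(1-k_v/K)$, where $k_v$ is the multiplicity of the value $v$ in $y$. The factor with the largest $k_v$ is at least $1/K$. The other factors have product at least $1/4$, since $1-s\ge4^{-s}$ on $[0,\frac12]$.

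A greedy choice gives at least $N'/(2K^2)$ shifts involving disjoint sets of integers. They all fail with probability at most $e^{-N'/(8K^3)}<(3N)^{-K}$. A union bound over $x$ proves the claim.

**Step 4: The two systems.** Put $\mu=T^{-1/(2-\eta)}$ and $\ell=10\sigma\sqrt{\log(1/\mu)}$. Give the integer variable $x_i$ weight $\mu^{j^2/N^2}$ at each $j\in\mathcal A_i\cap[-2N,2N]$. In $P_\pm$, give $x_1$ an extra atom of weight $\mu$ at $1\pm2\notin\mathcal A_1$. The normalizers are $1+o(1)$ and do not depend on the sign. Set

$$\nu_i=\ell(x_i-\mathbb Ex_i)\mathbf u_1.$$

For large $T$ we have $\mathbb E\exp\big(\ell^2x_i^2/(200\sigma^2N^2)\big)\le2$. The centred variable $\nu_i$ is therefore sub-Gaussian with variance proxy $C\sigma^2N^2$. A small enough $c$ in the definition of $N$ gives $P_\pm\in\mathcal P_{\rm sg}$.

**Step 5: The disagreement laws are close.** The pattern of $x^*$ arises only from $x^*\pm2\mathbf1$. It has the same probability in both systems, namely

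$$m_*\asymp\mu^{1+4(K-1)/N^2}\gtrsim\mu^{1+\eta}.$$

Write the probability of any other pattern as $\pi+l_\pm$, where $l_\pm$ comes from the extra atom. The pattern contributes at most $\sum_\pm\min(l_\pm,l_\pm^2/\pi)$ to the squared Hellinger distance.

Let $x$ be its representative with $x_1=1\pm2$. Then $l_\pm\lesssim\mu^{1+(|x|^2-9)/N^2}$. If $|x|_\infty>N$, this is $\lesssim\mu^{2-\eta}$. Otherwise Step 3 gives

$$\pi\gtrsim\mu^{|x+r\mathbf1|^2/N^2}\ge\mu^{(2|x|^2+2KN'^2)/N^2},$$

so $l_\pm^2/\pi\lesssim\mu^{2-\eta}$.

The number of patterns does not depend on $T$. Adding Gaussian noise cannot increase Hellinger distance. The two centrings differ by $O(\ell\mu)$, which adds $O(\ell\mu)$ to that distance. Hence $\mathsf H^2\lesssim\mu^{2-\eta}=1/T$.

**Step 6: The oracles differ.** Identify $x$ with $(x_i\mathbf u_1)_i$, and let $\mathcal B\subset H$ be the ball of radius $\ell/4$ about $\ell\Pi x^*$. Projections of distinct patterns are at least $\sqrt{1-1/K}>0.8$ apart, and the centrings are $o(\ell)$. Other patterns thus reach $\mathcal B$ only if $|\Pi\varepsilon|\ge\ell/2$, which has probability $O(\mu^6)=o(m_*)$.

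On the pattern of $x^*$ we have $\bar\nu=\ell(1/K\pm2+o(1))\mathbf u_1$. Consequently

$$\int_{\mathcal B}p_\pm\sim m_*,\qquad\int_{\mathcal B}|p_+-p_-|=o(m_*),\qquad\Big|\int_{\mathcal B}(q_+-q_-)\Big|\sim4\ell m_*.$$

Since $|a_\pm|\le4N\ell$, (5) and Cauchy–Schwarz give $J\gtrsim\ell^2m_*$. By Lemma 1,

$$\overline\alpha\le\frac{1+\eta}{2-\eta}\le\frac12+\frac{3\eta}2.\qquad∎$$

## 4. Algorithm

### 4.1 Blind Oracle Fitting (BOF)

The algorithm finds any system that explains the disagreements and uses a clipped version of that system's oracle. Let $M(y)$ be the coordinatewise median of $y_1,y_2,y_3$. Let $[\cdot]_B$ denote projection onto the ball of radius $B$ in $\mathbb R^d$.

**Inputs:** Rounds $1,\dots,T+1$, the classes $\mathcal P$ and $\mathcal G$, and a clipping level $B$.

**Output:** An estimate of $\theta_{T+1}$.

*Step 1: Learn the private biases.* Choose $\tilde g$ in a finite net of $\mathcal G$ to minimize $\sum_{t\le T/2}|\Pi(Y_t-\tilde g(X_t))|^2$. The mesh tends to zero sufficiently slowly. Put $\tilde Y_t=Y_t-\tilde g(X_t)$. Without covariates, take $\tilde g=0$.

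*Step 2: Estimate the disagreement density.* Let $\tilde\Phi$ be the empirical characteristic function of $\Pi\tilde Y_t$ for $T/2<t\le T$. Put

$$\tilde p(z)=\mathbf1\{|z|\le\log T\}\,(2\pi)^{-n}\int_{\omega\in H,\ |\omega|\le\log T}e^{-\mathrm i\omega\cdot z}\,\tilde\Phi(\omega)\,d\omega.$$

*Step 3: Fit a system.* Choose $Q\in\mathcal P$ minimizing $\|p_Q-\tilde p\|_1$ to within $1/T$. Searching a countable $L^1$-dense family makes the choice measurable.

*Step 4: Clip its oracle.* Put $m_Q(z)=M(z)+a_Q(z)$ and $\psi(y)=M(y)-[m_Q(\Pi y)]_B$.

*Step 5: Centre and combine.* Return $\psi_0(\tilde Y_{T+1})$, where $\psi_0=\psi-\mathbb E_Q\psi(e)$.

### 4.2 Stability of the Fit

The fitted system need not be close to the true one. We show that its oracle is close, up to the floor.

Let $\varphi_i$ be the characteristic function of $e_i$. Put $\Phi(\omega)=\prod_i\varphi_i(\omega_i)$ and $A_j(\omega)=\mathbb E[e_je^{\mathrm i\omega\cdot e}]$. On $H$ we have

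$$\Phi=\hat p,\qquad\hat q(\omega)=A_j(\omega)-\mathbb E[Z_je^{\mathrm i\omega\cdot Z}].$$

It therefore suffices to recover $A_j(\omega)$ for a single agent $j$, which may depend on $\omega$.

Call $s\in H$ a *witness* for $\omega$ if $s_j=\omega_j$ and $s_{j'}=0$ for some $j\ne j'$. Suppose $\varphi_j(\omega_j)\ne0$, and put $L=-\mathrm i\nabla\varphi_j(\omega_j)/\varphi_j(\omega_j)$. Independence and $\mathbb Ee_{j'}=0$ give

$$A_j(\omega)=L\,\Phi(\omega),\qquad\mathbb E[(Z_j-Z_{j'})e^{\mathrm is\cdot Z}]=L\,\Phi(s). \tag{7}$$

The second identity determines $L$ from disagreements whenever $\Phi(s)\ne0$.

**Lemma 2 (Existence of Witnesses).** Put $\kappa=C\sigma^2/\rho$ and $R_*=cK2^{K/d}/\tau$. Let $\omega\in H$. Suppose that $P\in\mathcal P_{\rm sg}$, or that $P\in\mathcal P_2$ and $|\omega|\le R_*$. Then $\omega$ has a witness $s$ with

$$|\Phi(s)|\ge e^{-\kappa|\omega|^2}|\Phi(\omega)|.$$

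*Proof.*

**Step 1: A near cancellation that leaves many agents free.** We find a nonzero $\xi\in\{-1,0,1\}^K$ with at least $\max(3,K/3)$ zero entries such that

$$\zeta=\sum_i\xi_i\omega_i\quad\text{satisfies}\quad|\zeta|\le C2^{-K/d}|\omega|.$$

For $K\le8$, take $\xi=(1,0,\dots,0)$. For larger $K$, a uniformly random subset sum of the $\omega_i$ has mean zero and second moment $|\omega|^2/4$. At least $2^{K-1}$ subsets therefore have their sum in $[-|\omega|,|\omega|]^d$.

Split this cube into $\lfloor2^{(K-3)/d}\rfloor^d$ equal cubes. One contains the sums of three distinct subsets. In every coordinate, two of their three indicator vectors agree. Some pair thus agrees in at least $K/3$ coordinates. Let $\xi$ be the difference of that pair, with its sign chosen so that some $\xi_j=1$.

Reserve one agent $j'$ with $\xi_{j'}=0$. From the other free agents form $m\ge K/12$ disjoint pairs, and put $u=-\zeta/m$.

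**Step 2: Each pair absorbs the frequency $u$.** We claim that for any agents $l,l'$, some $x\in[0,1]$ satisfies

$$|\varphi_l(xu)\,\varphi_{l'}((1-x)u)|\ge e^{-24\tau^2|u|^2}.$$

In the finite-variance case, a small $c$ in $R_*$ ensures $\tau^2|u|^2\le\frac12$. Take $x=1$ and use $|\varphi_l(u)|\ge1-\tau^2|u|^2$.

In the sub-Gaussian case, $F(z)=\varphi_l(zu)$ is entire and $|F(x+\mathrm iy)|\le e^{\tau^2|u|^2y^2}$. Jensen's inequality gives $F(\mathrm i)\ge1$. The function $\log|F|$ is subharmonic and bounded above on the strip $0\le\operatorname{Im}z\le2$. The Poisson inequality for this strip at the point $\mathrm i$ gives

$$0\le\int_{\mathbb R}\frac{\log|F(x)|}{4\cosh(\pi x/2)}\,dx+2\tau^2|u|^2.$$

On the real line, $|F|$ is even and at most one. Since $\cosh(\pi/2)<3$, we get $\int_0^1-\log|F|\le12\tau^2|u|^2$. The same holds for $l'$, and averaging over $x$ proves the claim.

**Step 3: Assembly.** Give each pair its frequencies from Step 2, and put $s_i=\xi_i\omega_i$ for all other agents. Then $\sum_is_i=\zeta+mu=0$, $s_j=\omega_j$ and $s_{j'}=0$. Each $|\varphi_i|$ is even and at most one, so

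$$|\Phi(s)|\ge e^{-24\tau^2|\zeta|^2/m}|\Phi(\omega)|\ge e^{-\kappa|\omega|^2}|\Phi(\omega)|.\qquad∎$$

**Lemma 3 (Stability).** Let $P,Q\in\mathcal P$ satisfy $\|p_P-p_Q\|_1\le\delta$, and put $\beta=\rho/(\rho+C)$. Uniformly as $\delta\to0$,

$$\|q_P-q_Q\|_1\le\begin{cases}\tau e^{CK-cK\rho}+o(1),&\mathcal P=\mathcal P_2,\\[2pt]\delta^{\beta-o(1)},&\mathcal P=\mathcal P_{\rm sg}.\end{cases}$$

*Proof.* Fix an admissible $k$. By Hölder's inequality, $\int(1+|z|)|p_P-p_Q|\le\epsilon$ for some $\epsilon\asymp\delta^{1-1/k}$, and we may assume $\epsilon<1$. Fix $R>0$, with $R\le R_*$ in the case of $\mathcal P_2$, and put $E=e^{\kappa R^2}$.

**Step 1: A bound at each frequency.** Define

$$\Lambda(\omega)=1+\sum_{S\in\{P,Q\}}\sum_j\frac{|\nabla\varphi_j^S(\omega_j)|}{|\varphi_j^S(\omega_j)|+\epsilon}.$$

We claim that

$$|\hat q_P(\omega)-\hat q_Q(\omega)|\lesssim E\epsilon\Lambda(\omega)\qquad(\omega\in H,\ |\omega|\le R). \tag{8}$$

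In either system, $|A_j|\le\Lambda\cdot(|\Phi|+\epsilon)$, and $\hat q$ is the average of the $A_j$. This proves (8) when $|\Phi_P(\omega)|<2E\epsilon$.

Otherwise, take a witness for $P$ from Lemma 2. Then $|\Phi_P(s)|\ge2\epsilon$, so $|\varphi_j^Q(\omega_j)|\ge|\Phi_Q(s)|\ge\epsilon$ and $|L_Q|\le2\Lambda$. The second identity in (7) gives

$$|L_P-L_Q|\,|\Phi_P(s)|\le(2+|L_Q|)\epsilon.$$

The first identity, with $|\Phi_P(\omega)|\le E|\Phi_P(s)|$, now gives

$$|A_j^P(\omega)-A_j^Q(\omega)|\le E(2+|L_Q|)\epsilon+|L_Q|\epsilon.$$

The values of $\mathbb E[Z_je^{\mathrm i\omega\cdot Z}]$ differ by at most $\epsilon$, so (8) follows.

**Step 2: Integrating across zeros.** Let $F$ be the real or imaginary part of some $\varphi_j^S$ along a line parallel to an axis. Its $k$th derivative is uniformly bounded. On an interval $I$ of length $\epsilon^{1/k}$, its Taylor polynomial $F_0$ of degree $k-1$ satisfies $|F-F_0|\lesssim\epsilon$ and $|F'-F_0'|\lesssim\epsilon^{1-1/k}$. The polynomial is bounded on $I$ and has at most $k$ monotone pieces. Hence

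$$\int_I\frac{|F'|}{|F|+\epsilon}\lesssim1+\int_I\frac{|F_0'|}{|F_0|+\epsilon}\lesssim W,\qquad W:=1+\log(1/\epsilon).$$

Sum over intervals and integrate over the remaining coordinates. By (8),

$$\int_{\omega\in H,\ |\omega|\le R}|\hat q_P-\hat q_Q|\lesssim(1+R)^nE\,\epsilon^{1-1/k}W. \tag{9}$$

**Step 3: High frequencies.** By (4), $q_P-q_Q=\mathfrak m*\gamma$ for a vector measure $\mathfrak m$ of total variation at most $2\tau\sqrt d$. Let $\Gamma=\sqrt\gamma$, and let $\Gamma_R$ be its $L^2$ projection onto frequencies $|\omega|\le R/2$. Put $\gamma_R=\Gamma_R^2$.

Since $\hat\Gamma\ge0$, we have $0\le\hat\gamma_R\le\hat\gamma$, and $\hat\gamma_R$ vanishes for $|\omega|>R$. So (9) bounds $\|\mathfrak m*\gamma_R\|_\infty$. By Plancherel's theorem and a Chernoff bound,

$$\|\gamma-\gamma_R\|_1\le2\|\Gamma-\Gamma_R\|_2=2\,\mathbb P(\chi_n^2>\sigma^2R^2)^{1/2}\le2^{1+n/4}e^{-\sigma^2R^2/8}.$$

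Splitting the integral at $|z|=W$ yields

$$\begin{aligned}\|q_P-q_Q\|_1\le{}&C\tau2^{n/4}e^{-\sigma^2R^2/8}+O\big(W^{n+1}(1+R)^ne^{\kappa R^2}\epsilon^{1-1/k}\big)\\&+2\sup_{S\in\mathcal P}\mathbb E_S\big[|\bar e|;\ |Z|>W\big].\end{aligned}$$

**Step 4: Choice of $R$.** For $\mathcal P_2$, take $R=R_*$. Then $\sigma^2R^2=cK\rho$, and the last two terms tend to zero.

For $\mathcal P_{\rm sg}$, take $R^2=\log(1/\epsilon)/(\kappa+\sigma^2/8)$. The tail term is $O(\epsilon)$. The other terms are at most $\epsilon^{\beta-1/k-o(1)}$, where $\beta=\sigma^2/(\sigma^2+8\kappa)=\rho/(\rho+C)$. Since $k$ is arbitrary, the claim follows. ∎

### 4.3 Convergence Analysis

**Theorem 3 (Convergence of BOF).** The following hold uniformly over all signals.

(a) On $\mathcal P_{\rm sg}$ with $f=0$, BOF with $B=\log T$ has regret at most $T^{-\rho/(2(\rho+C))+o(1)}$.

(b) On $\mathcal P_2$ with $f\in\mathcal F$, BOF with a suitable constant $B$ has regret at most $b^2+\tau^2e^{-cK(\rho-C)}+o(1)$.

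*Proof.* Adding a vector to all reports in a round leaves the fit unchanged. In round $T+1$ it shifts the output by that vector. We may therefore set $\theta_t=0$. Steps 1–3 assume $f=0$.

**Step 1: Accuracy of the fit.** Put $\delta=\|p_Q-p_P\|_1$, so that $\delta\le2\|\tilde p-p_P\|_1+1/T$. The estimate $\tilde\Phi$ has variance $O(1/T)$ at each frequency, and $|\Phi(\omega)|\le e^{-\sigma^2|\omega|^2/2}$. Plancherel's theorem and Cauchy–Schwarz give

$$\mathbb E\delta\lesssim(\log T)^nT^{-1/2}+\mathbb P(|Z|>\log T).$$

This is $o(1)$ on $\mathcal P_2$ and $T^{-1/2+o(1)}$ on $\mathcal P_{\rm sg}$.

**Step 2: From stability to risk.** Condition on $Q$. Since $M(e)=\bar e+M(Z)$, we have $m_P(Z)=\mathbb E_P[M(e)\mid Z]$. Orthogonality and Jensen's inequality give

$$\begin{aligned}\mathbb E_P|\psi(e)|^2-R^*(P)&=\mathbb E_P\big|m_P-[m_Q]_B\big|^2\\&\le2\,\mathbb E_P(|M(e)|-B)_+^2+4B\,\mathbb E_P\min(2B,|a_P-a_Q|).\end{aligned}$$

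Also, $\psi(e)=\bar e+\psi(Z)$ and $|\psi(z)|\le|z|+B$. Both systems have $\mathbb E\bar e=0$, so

$$|\mathbb E_P\psi_0(e)|=\Big|\int\psi\,(p_P-p_Q)\Big|\lesssim(1+B)\delta^{1/2}. \tag{10}$$

Use $\mathbb E_P|\psi_0|^2\le\mathbb E_P|\psi|^2+|\mathbb E_P\psi_0|^2$ and (5). The conditional regret is at most

$$2\,\mathbb E_P(|M(e)|-B)_+^2+4B\|q_P-q_Q\|_1+O\big((1+B^2)\delta^{1-1/k}\big). \tag{11}$$

**Step 3: The two classes.** On $\mathcal P_{\rm sg}$ with $B=\log T$, the first term of (11) is $O(1/T)$. For each $0<\beta'<\beta$, Lemma 3 bounds the remaining terms by $O(B^2\delta^{\beta'})$. Jensen's inequality and Step 1 prove (a).

On $\mathcal P_2$, the median has a bounded fourth moment. In each coordinate, at least two of the three errors are as large in absolute value as their median. Its fourth power is thus at most $e_1^2e_2^2+e_1^2e_3^2+e_2^2e_3^2$, and independence gives $\mathbb E|M(e)|^4\le C\tau^4$. The first term of (11) is therefore at most $C\tau^4/B^2$.

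Let $D=e^{CK-cK\rho}$ be the factor in Lemma 3, and choose $B=\tau D^{-1/3}$. The conditional regret is bounded, and $\delta\to0$ in probability uniformly. The regret is thus at most $C\tau^2D^{2/3}+o(1)$, which is (b) without covariates.

**Step 4: Learning the private biases.** The map $g\mapsto\Pi g$ is injective on $\mathcal G$. Indeed, if $\Pi(g-g')=0$, all $g_i-g_i'$ equal one element of $\mathcal C$, and that element is also orthogonal to $\mathcal C$. By compactness, the inverse map is uniformly continuous.

For a candidate $g'$, the normalized criterion in the algorithm equals, up to a term independent of $g'$, the sample mean of

$$|\Pi(g-g')(X_t)|^2+2\,\Pi(g-g')(X_t)\cdot e_t.$$

The first terms form a uniformly integrable family, by compactness. The second terms are centred with bounded variance. On each fixed net, this sample mean converges in probability to $\|\Pi(g-g')\|_2^2$, uniformly in $(g,P)$. A sufficiently slowly shrinking mesh therefore gives $\sup_{g,P}\mathbb E\|\tilde g-g\|_2^2\to0$.

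**Step 5: Effect of the residual bias.** Put $u=(g-\tilde g)(X)$. Given the first half of the data, $\Pi\tilde Y_t=\Pi(e_t+u_t)$ has a density within $\mathbb E|u|/\sigma$ of $p_P$ in $L^1$. That density is again a convolution with $\gamma$ and has bounded second moment. Step 1 therefore still gives $\mathbb E\delta\to0$.

The final error is $f_0+\psi_0(e+u)$. For fixed $u$,

$$|\mathbb E\psi_0(e+u)-\mathbb E\psi_0(e)|\lesssim|u|,\qquad\big|\mathbb E|\psi_0(e+u)|^2-\mathbb E|\psi_0(e)|^2\big|\lesssim|u|+|u|^2.$$

For $|u|\le\sigma$, these follow from Cauchy–Schwarz: $\psi_0(e)$ has a bounded fourth moment, and the $\chi^2$ divergence of $e+u$ from $e$ is at most $\exp(|u|^2/\sigma^2)-1$. For $|u|>\sigma$, use $|\psi_0(y)|\lesssim1+|y|$.

Expand the squared error conditionally on $X_{T+1}$ and the training data. By (10) and Step 4, the cross term has expectation $o(1)$. The risk is thus at most $b^2+\mathbb E|\psi_0(e)|^2+o(1)$, and Step 3 completes the proof. ∎

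Theorems 1–3 together prove (2) and (3).

**Corollary 1 (Agent Threshold).** Fix $d$ and let $\tau/\sigma\to\infty$. Let $K_*$ be the real solution of $K_*4^{K_*/d}=\tau^2/\sigma^2$, so that

$$K_*=d\log_2\frac\tau\sigma-\frac d2\log_2\log_2\frac\tau\sigma+O_d(1).$$

If $K-K_*\to-\infty$, then $\overline\alpha\to0$. If $K-K_*\to+\infty$ and $K^9\sigma/\tau\to0$, then both $\underline\alpha$ and $\overline\alpha$ tend to $\frac12$.

*Proof.* Substitute $\rho=(K/K_*)4^{(K-K_*)/d}$ into (3). ∎

## 5. Discussion

### 5.1 Theoretical Contributions

The limiting regret has two sources. Common bias costs $b^2$, whatever the number of agents. Ambiguity about the stochastic errors costs $\Delta$, and once $\rho\ge C$,

$$\log\frac{\tau^2}{\Delta}=\Theta_d\Big(K^24^{K/d}\frac{\sigma^2}{\tau^2}\Big).$$

The learnability ratio of [1] determines neither quantity.

For comparison, suppose $f=0$ and the signal is revealed during training, so that $e_t$ is observed. On $\mathcal P_{\rm sg}$, nonparametric maximum likelihood estimates its density with expected squared Hellinger error $T^{-1}(\log T)^{O(1)}$ [14]. Conditional means of a variable bounded by $B$ differ in mean square by $O(B^2)$ times that error. Clipping $\bar e$ at $B=\log T$ therefore gives regret $T^{-1+o(1)}$ for every $K$. Both the threshold and the plateau at $\frac12$ are caused by the absence of ground truth.

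### 5.2 Practical Implications

Agents and rounds are not interchangeable. Well below the threshold, the worst-case number of rounds needed for regret $\epsilon$ grows like $(1/\epsilon)^{\Theta(1/\rho)}$, and adding $d$ agents multiplies $\rho$ by more than four. Quieter sensors raise the threshold, because they expose finer structure that the oracle can exploit and the learner must discover.

### 5.3 Limitations and Extensions

1. **Worst-case scope.** The lower bounds use oscillating or lattice-like error laws, and particular systems may be much easier. No experiments are reported.
2. **Remaining gaps.** The constants in the exponents of (2) are not matched. For $\rho$ below a constant, the order of the floor is determined only in the limit $\sigma\to0$. The exact rate exponent is open when $K$ is of order $(\tau/\sigma)^{1/9}$ or larger.
3. **Computation.** BOF is not claimed to be efficient, and its logarithmic factors have powers that grow with $dK$.
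4. **Assumptions.** Errors must be independent across agents and independent of the covariates. The rate results treat $f$ as known or absent.

## 6. Conclusion

With only a variance bound, no finite group of heterogeneous agents fully replaces ground truth. Beyond about $d\log_2(\tau/\sigma)$ agents, however, the remaining loss falls doubly exponentially. For sub-Gaussian biases, the same number of agents marks a sharp change in the regret exponent from $0$ to $\frac12$. Both effects come from how closely the subset sums of $K$ frequencies must collide.
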